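\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{times,amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{asmp}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\Reg}{\mathrm{R}}
\newcommand{\Vac}{\mathrm{V}_{\mathrm{AC}}}
\newcommand{\Vqg}{\mathrm{V}_{\mathrm{QG}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Regret under Almost Convexity and Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret analyses for wide neural networks use the fact that the losses are $\eps$-almost convex, and pay $\eps T$ for it over $T$ rounds. Under the further assumption of Quadratic Growth (QG) around a unique minimum, \citet{deb2023} bound the regret by $\cO(\log T+\eps T+L)$, where $L$ bounds the loss of the best parameter. We determine how far these bounds can be improved, up to universal constants. For almost convex Lipschitz losses with $d$ parameters, the full-information minimax regret is $\Theta(\sqrt T+\min\{\eps T,\sqrt{\eps dT}\})$. The convex rate therefore holds at all horizons exactly when $\eps=\cO(1/d)$. Under QG we find the minimax regret jointly in $d,T,\eps$ and $L$. It is bounded in $T$, and for long horizons it is of order
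\[
\sqrt{L\log(1+d)}+\min\big\{\sqrt{dL},\ (\eps d^2L^2)^{1/4}+(\eps d^2L)^{1/3}\big\}.
\]
In contrast, methods that make subexponentially many gradient queries cannot avoid the term $\eps T$. Finally, we show that the largest QG constant compatible with fitting $T$ arbitrary labels to total loss $L$ is $\Theta(L/T^2)$. Hence no output perturbation can provide the properties from which \citet{deb2023} derive their guarantees for neural regression and bandits.
\end{abstract}

\section{Introduction}
Online regression is the main subroutine of several contextual bandit algorithms \citep{foster2020,foster2021}. When the regressor is a wide network, the loss is not convex in the parameters. Near initialization, however, it never falls more than a small $\eps$ below its tangent planes. \citet{chen2021} used this \emph{almost convexity} to show that Online Gradient Descent (OGD) has regret $\cO(\sqrt T)+\eps T$.

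\citet{deb2023} added a second condition: each loss grows quadratically around its own unique minimizer. Their regret bound under the QG condition is $\cO(\log T+\eps T+L)$ whenever the best parameter has cumulative loss at most $L$. They then perturb the network output so as to enforce the condition, and deduce bounds for neural regression and neural bandits. In this work we ask what the best possible regret is under each of the two sets of assumptions.

\subsection{Research Gaps in Almost Convex Online Learning}
We set the Lipschitz, radius and QG constants to one. Table~\ref{tab} collects the bounds.
\begin{enumerate}
\item \textbf{The term $\eps T$ \citep{chen2021}:} Arbitrary Lipschitz losses in dimension $d$ admit regret $\cO(\sqrt{dT})$ by chaining \citep{rakhlin2015}. The best bound we know of for almost convex losses is therefore $\min\{\sqrt T+\eps T,\sqrt{dT}\}$. For large $T$ it gains nothing from almost convexity.
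\item \textbf{The QG bound \citep{deb2023}:} This bound is linear in both $T$ and $L$, and it comes with no lower bound. Horizon-free bounds are now known for convex losses \citep{sakaue2026}, but they work by linearization, which again costs $\eps T$ here.
\item \textbf{Output perturbation \citep{deb2023}:} A perturbation raises the QG constant, but it also raises the loss of the best parameter. The neural guarantees depend on how these two effects trade off.
\end{enumerate}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}
\hline
Losses & Regret & Source\\ \hline\hline
Almost convex & $\cO(\sqrt T+\eps T)$ & \citet{chen2021}\\ \hline
Almost convex & $\Theta(\sqrt T+\min\{\eps T,\sqrt{\eps dT}\})$ & Theorem~\ref{thm:ac}\\ \hline
Almost convex, QG & $\cO(\log T+\eps T+L)$ & \citet{deb2023}\\ \hline
Almost convex, QG & $\Theta(\Phi+\Psi)$, always $\cO(\sqrt{dL})$ & Theorem~\ref{thm:qg}\\ \hline
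Convex, $T\to\infty$ & $\Theta(\sqrt d+d^{1/4}\sqrt L)$ & \citet{sakaue2026}\\ \hline
Convex, QG, $T\to\infty$ & $\Theta(\sqrt{L\log(1+d)})$ & Theorem~\ref{thm:qg}\\ \hline
\end{tabular}
\caption{Comparison with earlier bounds, for $L\ge1$. The quantities $\Phi$ and $\Psi$ are given in \eqref{eq:phi} and \eqref{eq:psi}. The earlier upper bounds use only gradients, whereas Theorems~\ref{thm:ac} and~\ref{thm:qg} concern full information.}
\label{tab}
\end{table}

\subsection{Our Contributions}
\begin{enumerate}
\item \textbf{Almost convex regret:} We prove matching lower and upper bounds with no logarithmic gap (Theorem~\ref{thm:ac}). The dimension enters only through $\eps d$. This improves on the best earlier bound by a factor of up to $\sqrt d$.
\item \textbf{QG regret:} We prove matching bounds for the loss class of \citet{deb2023}, simultaneously in all four parameters (Theorem~\ref{thm:qg}).
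\item \textbf{Gradient methods:} A different step size reduces the term $L$ to $\sqrt{L\log(1+T/L)}$, which is optimal in high dimension. Removing the term $\eps T$ takes exponentially many queries or rounds (Theorem~\ref{thm:grad}).
\item \textbf{Limits of perturbation:} We find the optimal trade-off between quadratic growth and interpolation (Theorem~\ref{thm:pert}).
\end{enumerate}

\section{Almost Convex Online Learning: Setting and Formulation}
\textbf{Problem Formulation:} Let $B\subset\R^d$ be compact and convex, where $d$ is the number of parameters. In round $t\in[T]$ the learner chooses a distribution $\pi_t$ on $B$ as a function of $\ell_1,\dots,\ell_{t-1}$. It plays $\theta_t\sim\pi_t$ and then observes the loss function $\ell_t:B\to[0,\infty)$. This is the feedback available in online regression, where the input and the label determine $\ell_t$.

\begin{asmp}[\textbf{Almost convexity}]\label{a:ac}
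Each $\ell_t$ is $G$-Lipschitz, and for each $\theta'\in B$ there is a vector $\nabla\ell_t(\theta')$ of norm at most $G$ such that
\[
\ell_t(\theta)\ge\ell_t(\theta')+\ip{\nabla\ell_t(\theta')}{\theta-\theta'}-\eps\qquad\forall\theta\in B.
\]
\end{asmp}

\begin{asmp}[\textbf{QG with a unique minimum}]\label{a:qg}
Each $\ell_t$ has a point $z_t\in B$ such that $\ell_t(\theta)-\ell_t(z_t)\ge\frac\mu2\|\theta-z_t\|^2$ for all $\theta\in B$.
\end{asmp}

These are the properties used in the proof of the QG bound of \citet{deb2023}. As with subgradients in convex optimization, we do not require differentiability.

\textbf{Regret:} Let $L^*=\min_{\theta\in B}\sum_t\ell_t(\theta)$ and $\Reg(T)=\sum_t\E_{\theta\sim\pi_t}\ell_t(\theta)-L^*$. We study two values of the form
\[
\sup_B\ \inf_{\text{learner}}\ \sup_{\ell_1,\dots,\ell_T}\Reg(T).
\]
For $\Vac$, the set $B$ lies in a ball of radius $D$ and the losses satisfy Assumption~\ref{a:ac}. For $\Vqg$, the set $B$ is arbitrary, the losses satisfy both assumptions, and $L^*\le L$. The learner knows $B$ and all the constants.

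\begin{remark}[\textbf{Scaling}]\label{rem:scale}
Rescaling parameters and losses reduces $\Vac$ to the case $G=D=1$, with $\eps$ and the regret measured in units of $GD$. It reduces $\Vqg$ to the case $G=\mu=1$, with $\eps$, $L$ and the regret measured in units of $G^2/\mu$. In the latter case $\frac12\|\theta-z_t\|^2\le\|\theta-z_t\|$, so $B$ lies in a ball of radius $2$.
\end{remark}

\textbf{Notation:} Norms are Euclidean and logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

\section{Almost Convex Online Learning: Regret Bounds}\label{sec:bounds}
\subsection{Regret bounds under almost convexity}

\begin{theorem}[\textbf{Minimax regret under almost convexity}]\label{thm:ac}
For all $d,T\ge1$ and $0\le\eps\le GD$,
\[
\Vac\asymp GD\sqrt T+\min\big\{\eps T,\ \sqrt{\eps GDdT}\big\}.
\]
The lower bound holds on the ball, for losses with $(2G/D)$-Lipschitz gradients such that $\ell_t(\theta)+\frac{\eps}{4D^2}\|\theta\|^2$ is convex.
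\end{theorem}

\emph{Proof sketch.} Take $G=D=1$. Complete proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.
\begin{enumerate}
\item \textbf{Play either the posterior mean or a posterior sample:} By duality we may assume a known prior on the losses, and hence a posterior on the best parameter $\theta^*$. Subtract from $\ell_t$ its tangent plane at the posterior mean, lowered by $\eps$. The planes cost $\sqrt T$ in total, and the remainder is nonnegative. It equals $\eps$ at the mean. Let $a_t$ and $b_t$ be its expectations at a posterior sample and at $\theta^*$. The better of the two plays pays $\min\{\eps,a_t\}-b_t\le2\sqrt\eps\,|\sqrt{a_t}-\sqrt{b_t}|$.
\item \textbf{Chain the square roots:} Revealing $\theta^*$ one scale at a time gives $\sum_t\E(\sqrt{a_t}-\sqrt{b_t})^2\lesssim d$.
\item \textbf{Hide rare losses in caps:} The ball contains $2^{\Omega(d)}$ disjoint caps. Each carries a concave dent of depth about $\eps$. With probability about $\eps$, the dent is replaced by a convex bump of constant height. The expected loss is flat, while the best cap gains $\min\{\eps T,\sqrt{\eps dT}\}$.\qed
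\end{enumerate}

\begin{remark}
With $G=D=1$, regret $\cO(\sqrt T)$ is achievable if and only if $\eps=\cO(\max\{T^{-1/2},d^{-1}\})$. For $\eps=1/d$ and $T\ge d^3$, the earlier bounds give only $\sqrt{dT}$.
\end{remark}

\subsection{Regret bounds under quadratic growth}

\begin{theorem}[\textbf{Minimax regret under the QG condition}]\label{thm:qg}
Let $G=\mu=1$. For all $d\ge1$, $0\le\eps\le1$ and $1\le L\le T$, we have $\Vqg\asymp\Phi+\Psi$, where
\begin{align}
\Phi&=\sqrt{L\log\big(1+\min\{d,T/L\}\big)},\label{eq:phi}\\
\Psi&=\min\Big\{\eps T,\ \sqrt{LT},\ \sqrt{\eps d}\,(LT)^{1/4},\ \sqrt{dL},\ (\eps d^2L^2)^{1/4}+(\eps d^2L)^{1/3}\Big\}.\label{eq:psi}
\end{align}
\end{theorem}

Here $\Phi$ is the minimax regret for convex losses and $\Psi$ is the cost of non-convexity.

\emph{Proof sketch.} Complete proofs are again in Appendices~\ref{app:upper} and~\ref{app:lower}.
\begin{enumerate}
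\item \textbf{QG localizes the comparator:} After $s$ rounds, $\theta^*$ is known to within $\cO(\sqrt{L/s})$. We apply the previous argument on dyadic blocks of rounds. The most expensive block costs $\Psi$, and the others form geometric series.
\item \textbf{The posterior variances sum to $\cO(L)$:} This bounds the total cost of the tangent planes and gives $\Phi$.
\item \textbf{Localization is the only benefit of QG:} Using one extra coordinate, we give a hard instance on a small domain both QG and unique minima, without lowering its regret. Applied to the caps, this yields $\Psi$. Applied to a box whose sides have many different lengths, it yields $\Phi$.\qed
\end{enumerate}

\begin{remark}
Letting $T\to\infty$ gives the rate in the abstract. In the near-interpolating case $L=1$, which motivates \citet{deb2023}, the rate is $\sqrt{\log(1+d)}+\min\{\sqrt d,(\eps d^2)^{1/3}\}$. Letting $d\to\infty$ instead shows that the best dimension-free bound is $\sqrt{L\log(1+T/L)}+\min\{\eps T,\sqrt{LT}\}$.
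\end{remark}

\subsection{Regret bounds for gradient methods}
The optimal learners above come from the minimax theorem, and we make no claim about their running time. The next result shows that the full gain is out of reach of gradient methods.

\begin{theorem}[\textbf{Gradient methods}]\label{thm:grad}
Let Assumptions~\ref{a:ac} and~\ref{a:qg} hold with $G=\mu=1$ and $\eps\le1$.
\begin{enumerate}
\item[(a)] Let $L\ge1$, $\gamma=\log(1+T/L)$ and $\alpha=\frac14\min\{1,\sqrt{\gamma/L}\}$. If $L^*\le L$, then projected OGD with step size $\eta_t=1/(\alpha(t+L))$ satisfies $\Reg(T)\le4\gamma+10\sqrt{L\gamma}+2\eps T$.
\item[(b)] There is a ball $B$ with the following property. Suppose a randomized learner sees the losses only through $Q$ value and gradient queries in total, where $Q+T\le\frac12e^{d/4}$. Then its expected regret is at least $\eps T/256$ on some sequence with $L^*=0$.
\end{enumerate}
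\end{theorem}
The proof is in Appendix~\ref{app:grad}.

\section{Perturbed Networks: Formulation and Lower Bound}\label{sec:pert}
Fix $T$ inputs and let $g_t(\theta)$ be the prediction of an arbitrary model on the $t$-th one. A \emph{surrogate} is a family of losses $\ell_t^y$, for $t\in[T]$ and $y\in\{0,1\}$, such that $\ell_t^y(\theta)\ge\frac12(y-g_t(\theta))^2$ on $B$. By Jensen's inequality, the average square loss of several perturbed networks is a surrogate for their average prediction. We say that a surrogate \emph{fits} $y\in\{0,1\}^T$ if $\min_\theta\sum_t\ell_t^{y_t}(\theta)\le L$.

\begin{theorem}[\textbf{Growth versus interpolation}]\label{thm:pert}
Let $T\ge12$ be even and $0<L\le T/256$. If a surrogate satisfies Assumptions~\ref{a:ac} and~\ref{a:qg} with $\eps\le1/128$ and fits at least half of all label sequences, then
\[
\mu\le2^{15}\,G^2L/T^2.
\]
Conversely, there is a convex surrogate with $G=2$ and $\mu=2L/T^2$ that fits every label sequence.
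\end{theorem}
The proof is in Appendix~\ref{app:pert}.

\begin{remark}
The square loss analysis of \citet{deb2023} uses $G=\cO(1)$, $\mu=\Omega(1)$ and $L=\cO(1)$ for arbitrary labels. Theorem~\ref{thm:pert} shows that these cannot hold together. Their argument has two gaps. Positive curvature is established for one fixed direction at a time, although with $S$ perturbations the outer-product part of the Hessian has rank at most $S\ll d$. Also, the gradient bound of the unperturbed network is applied to the perturbed one. Their abstract QG bound is unaffected.
\end{remark}

\begin{remark}
The standard no-free-lunch argument shows that another proof cannot recover their bandit bounds without restricting the target function. On $TK$ distinct contexts, give loss $0$ to one uniformly random arm in each round and loss $1$ to the other $K-1$ arms. The best policy has loss zero, and every learner has expected regret $T(1-1/K)$. Positive definiteness of the tangent kernel constrains only the contexts and the initialization, so it does not exclude these losses.
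\end{remark}

\section{Related Work}
\textbf{Non-convex and curved losses:} The closest works are \citet{chen2021} and \citet{deb2023}. Oracle-based algorithms for general Lipschitz losses have regret $\mathrm{poly}(d)\sqrt T$ \citep{suggala2020}, and \citet{charikar2026} make them adaptive to positive cumulative curvature. \citet{garber2019} obtains logarithmic regret for structured convex losses through QG of an aggregate loss. Per-round QG also appears in smoothed online learning \citep{zhang2021}. \citet{sakaue2026} settles the small-loss rate for convex losses without QG.

\textbf{Techniques:} Our upper bounds use minimax duality \citep{abernethy2009} and the information-theoretic analysis of posterior sampling \citep{russo2016}, whose small-loss form is due to \citet{bubeck2020}. Chaining of mutual information comes from \citet{asadi2018}. \citet{carmon2023} split a convex loss into a linear part and a nonnegative remainder to analyze empirical risk minimization. Our first step is an online, non-convex use of that idea. Convex losses supported on disjoint caps are due to \citet{feldman2016}, who used them against empirical risk minimizers. The dents we add make them hard for every learner. Theorem~\ref{thm:grad}(a) retunes the argument of \citet{deb2023}, and Theorem~\ref{thm:grad}(b) adapts the classical hidden-well argument \citep{nemirovski1983}.

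\section{Conclusion}
We determined the minimax regret for almost convex losses, with and without quadratic growth, and the best growth constant compatible with interpolation. The minimax rates concern the loss classes defined by these assumptions, so a particular architecture may allow smaller regret. The lower bound in Theorem~\ref{thm:qg} uses non-differentiable losses, and the rate under an added smoothness bound remains open. We also leave open whether the additive term $\gamma$ in Theorem~\ref{thm:grad}(a) is necessary with one gradient per round.

\appendix

\section{Background and Preliminaries}
Throughout Appendices~A--D we take $G=1$, as Remark~\ref{rem:scale} allows.

\begin{lemma}[\textbf{Reduction to priors}]\label{lem:bayes}
Fix $B$ and $L\in(0,\infty]$. Let $\cF$ be the class of losses satisfying Assumption~\ref{a:ac}, or the class satisfying both assumptions. Suppose that for every finitely supported prior on sequences in $\cF^T$ with $L^*\le2L$, some learner has expected regret at most $R$. Then the minimax regret over sequences with $L^*\le L$ is at most $R$.
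\end{lemma}
\begin{proof}
Subtracting its minimum from a loss preserves the assumptions and the regret, and does not increase $L^*$. So we may restrict $\cF$ to losses with minimum zero. Fix $0<\tau<L/T$. By the Arzel\`a--Ascoli theorem, $\cF$ has a finite $\tau$-net $\cF_\tau\subset\cF$ in the supremum norm. Let $X\subset B$ be a finite $\tau$-net of $B$.

Consider the game in which the adversary picks a sequence in $\cF_\tau^T$ with $L^*\le2L$, and the learner assigns a distribution on $X$ to each history. The learners form a finite product of simplices, on which the regret is affine. Against any prior, rounding the assumed learner to $X$ gives expected regret at most $R+\tau T$. By von Neumann's theorem, a single learner achieves this against every sequence of the game.

Given a sequence in $\cF^T$ with $L^*\le L$, feed this learner the nearest element of $\cF_\tau$ in each round. The rounded sequence has $L^*\le2L$, so the true regret is at most $R+3\tau T$. Let $\tau\to0$.
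\end{proof}

Now fix a finitely supported prior, and let $\theta^*$ be a minimizer of $\sum_t\ell_t$, chosen as a function of the sequence. Write $H_t=(\ell_1,\dots,\ell_{t-1})$ and $\E_t=\E[\,\cdot\mid H_t]$. Let $\nu_t$ be the law of $\theta^*$ given $H_t$, and put
\[
\bar\theta_t=\E_t\theta^*,\qquad v_t=\E\|\theta^*-\bar\theta_t\|^2,\qquad\lambda_t=\big(\E\|\bar\theta_{t+1}-\bar\theta_t\|^2\big)^{1/2}=\sqrt{v_t-v_{t+1}}.
\]
An interval $I$ of rounds that starts at $t_0$ \emph{has radius $D$} if the support of $\nu_{t_0}$ always lies in a ball of radius $D$. The center may depend on $H_{t_0}$.

\begin{lemma}[\textbf{Chaining of square roots}]\label{lem:chain}
Let $I$ have radius $D$. For $t\in I$, let $u_t:B\to[0,\infty)$ be a $\Lambda$-Lipschitz function determined by $H_{t+1}$. Put $a_t=\E_t\int u_t\,d\nu_t$ and $b_t=\E_tu_t(\theta^*)$. Then
\[
\sum_{t\in I}\E\big(\sqrt{a_t}-\sqrt{b_t}\big)^2\le103\,\Lambda Dd.
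\]
\end{lemma}
\begin{proof}
Condition on $H_{t_0}$ throughout, and let $D_k=2^{1-k}D$. We build nested partitions of the support of $\nu_{t_0}$ whose cells at level $k$ have diameter at most $D_k$. Level $0$ is a single cell. To split a cell of level $k-1$, take a maximal subset with pairwise distances greater than $D_{k-1}/4$, and assign each point to its nearest member. By comparing volumes, this makes at most $9^d$ cells. The support is finite, so at some level $K$ all cells are singletons.

Let $Z_k$ be the cell of $\theta^*$ at level $k$. Let $i_{t,k}$ be the conditional mutual information of $\ell_t$ and $Z_k$ given $Z_{k-1}$, computed under the law given $H_t$. By the chain rule, $\sum_{t\in I}\E\,i_{t,k}$ is at most the entropy of $Z_k$ given $Z_{k-1}$. Hence
\begin{equation}\label{eq:info}
\sum_{t\in I}\E\,i_{t,k}\le d\log9.
\end{equation}

Fix $t$ and $H_t$, and let $c_k=\E_t\int u_t\,d\nu_t(\cdot\mid Z_k)$. Then $c_0=a_t$ and $c_K=b_t$. Let $P$ be the law of $(\ell_t,Z_k)$. Let $Q$ be the law obtained by keeping $(\ell_t,Z_{k-1})$ and redrawing $Z_k$ given $Z_{k-1}$ alone. Then $\mathrm{KL}(P\|Q)=i_{t,k}$. Define
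\[
\varphi(\ell_t,Z_k)=\int u_t\,d\nu_t(\cdot\mid Z_k)-\min_{\theta\in Z_{k-1}}u_t(\theta)\ \in[0,\Lambda D_{k-1}].
\]
The subtracted minimum is nonnegative and has the same law under $P$ and $Q$. Therefore
\[
\E_P\varphi-\E_Q\varphi=c_k-c_{k-1},\qquad\E_P\varphi\le c_k,\qquad\E_Q\varphi\le c_{k-1}.
\]
Cauchy--Schwarz and the inequality $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$ now give
\[
(c_k-c_{k-1})^2\le\sum(\sqrt P-\sqrt Q)^2\cdot\sum\varphi^2(\sqrt P+\sqrt Q)^2\le i_{t,k}\cdot2\Lambda D_{k-1}(c_k+c_{k-1}).
\]
Since $c_k+c_{k-1}\le(\sqrt{c_k}+\sqrt{c_{k-1}})^2$, it follows that $|\sqrt{c_k}-\sqrt{c_{k-1}}|\le\sqrt{2\Lambda D_{k-1}i_{t,k}}$. We sum over $k$ and apply Minkowski's inequality and \eqref{eq:info}:
\[
\Big(\sum_{t\in I}\E(\sqrt{a_t}-\sqrt{b_t})^2\Big)^{1/2}\le\sum_{k\ge1}\sqrt{2\Lambda D_{k-1}d\log9}=\frac{\sqrt{4\Lambda Dd\log9}}{1-2^{-1/2}}\le\sqrt{103\Lambda Dd}.\qedhere
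\]
\end{proof}

Both halves of Theorem~\ref{thm:qg} use the following functions of a time scale $s>0$:
\[
\delta_s=\sqrt{L/s},\qquad U(s)=\min\big\{\eps s,\ \sqrt{Ls},\ \sqrt{\eps d}\,(Ls)^{1/4}\big\},\qquad W(s)=\max\big\{\sqrt{Ld\delta_s},\ d\delta_s\big\}.
\]

\begin{lemma}[\textbf{The worst time scale}]\label{lem:scale}
For $0\le\eps\le1$ and $1\le L\le T$, we have $\max_{L\le s\le T}\min\{U(s),W(s)\}\asymp\Psi$.
\end{lemma}
\begin{proof}
Both sides vanish if $\eps=0$, so let $\eps>0$. The function $U$ increases to infinity, $W$ decreases to zero, and $U(L)\le\sqrt{dL}\le W(L)$. They therefore cross at some $s^*\ge L$, and the maximum equals $\min\{U(T),U(s^*)\}$.

Let $c_{ij}$ be the value at which the $i$-th term of $U$ crosses the $j$-th term of $W$. For $y>0$, the set $\{U\ge y\}$ is an intersection of rays $[p_i,\infty)$ and $\{W\ge y\}$ is a union of intervals $(0,q_j]$. They meet if and only if for each $i$ there is a $j$ with $p_i\le q_j$, that is, with $y\le c_{ij}$. Hence $U(s^*)=\min_i\max_jc_{ij}$. With $\kappa=\eps d^2/L^2$ and $\beta=d/L$, the three rows of $(c_{ij})$ are
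\[
L(\kappa^{1/5},\kappa^{1/3}),\qquad L(\beta^{1/3},\beta^{1/2}),\qquad L(\kappa^{1/4},\kappa^{1/3}).
\]
The maximum of the first row is at least that of the third. If $\beta\ge1$, the maximum of the second row is $L\beta^{1/2}$. If $\beta<1$, then $\kappa\le\beta^2<1$, so the third row is at most $L\beta^{1/2}$. In both cases
\[
U(s^*)=L\min\big\{\beta^{1/2},\max\{\kappa^{1/4},\kappa^{1/3}\}\big\}.
\]
This matches the last two entries of \eqref{eq:psi} within a factor of $2$, and $U(T)$ gives the first three.
\end{proof}

\section{Proof of Upper Bounds (Section~\ref{sec:bounds})}\label{app:upper}
Given the prior, the learner plays either the point $\bar\theta_t$ or the distribution $\nu_t$, whichever has the smaller expected loss given $H_t$. For an interval $I$, write $R_I=\sum_{t\in I}\E[\ell_t(\theta_t)-\ell_t(\theta^*)]$ and $\lambda_I=\sum_{t\in I}\lambda_t$.

\begin{lemma}[\textbf{Regret on an interval}]\label{lem:block}
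Under Assumption~\ref{a:ac}, if $I$ has $n$ rounds and radius $D$, then
\begin{enumerate}
\item[(a)] $R_I\le\lambda_I+\min\{\eps n,\,29\sqrt{\eps Ddn}\}$;
\item[(b)] $R_I\le2Dn$;
\item[(c)] $R_I\le21\sqrt{Dd\,\E L^*}+103Dd$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function
\[
u_t(\theta)=\ell_t(\theta)-\ell_t(\bar\theta_t)-\ip{\nabla\ell_t(\bar\theta_t)}{\theta-\bar\theta_t}+\eps
\]
is nonnegative and $2$-Lipschitz, and $u_t(\bar\theta_t)=\eps$. Define $a_t,b_t$ as in Lemma~\ref{lem:chain}. Both candidate plays have mean $\bar\theta_t$, so
\[
\E_t[\ell_t(\theta_t)-\ell_t(\theta^*)]=\E_t\ip{\nabla\ell_t(\bar\theta_t)}{\bar\theta_t-\theta^*}+\min\{\eps,a_t\}-b_t.
\]
The vector $\nabla\ell_t(\bar\theta_t)$ is determined by $H_{t+1}$, so we may replace $\theta^*$ by $\bar\theta_{t+1}$ in the inner product. Its expectation is then at most $\lambda_t$.

Let $a'=\min\{\eps,a_t\}$. Clearly $a'-b_t\le\eps$. If $a'\ge b_t$, then
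\[
a'-b_t=(\sqrt{a'}+\sqrt{b_t})(\sqrt{a'}-\sqrt{b_t})\le2\sqrt\eps\,|\sqrt{a_t}-\sqrt{b_t}|,
\]
and otherwise this bound is trivial. By Cauchy--Schwarz and Lemma~\ref{lem:chain}, the expected sum of these terms is at most $2\sqrt{\eps n\cdot206Dd}\le29\sqrt{\eps Ddn}$.

(b) For $t\in I$, the points $\theta_t$ and $\theta^*$ lie in the same ball of radius $D$.

(c) Apply Lemma~\ref{lem:chain} with $u_t=\ell_t$. Let $A=\sum_{t\in I}\E a_t$ and $A^*=\sum_{t\in I}\E b_t\le\E L^*$. Minkowski's inequality gives $\sqrt A\le\sqrt{A^*}+\sqrt{103Dd}$. The learner does at least as well as $\nu_t$, so $R_I\le A-A^*$. Squaring gives the claim.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:ac}]
Take $D=1$ and $I=[T]$. Then $\lambda_I\le\sqrt{Tv_1}\le\sqrt T$. Apply Lemma~\ref{lem:block}(a), and then Lemma~\ref{lem:bayes} with $L=\infty$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:qg}]
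By Lemma~\ref{lem:bayes}, it suffices to treat a prior with $L^*\le2L$. Assumption~\ref{a:qg} and nonnegativity give
\begin{equation}\label{eq:local}
\sum_{t=1}^T\|z_t-\theta^*\|^2\le4L.
\end{equation}

\textbf{1. Dyadic blocks.} Let $n_0=\lceil L\rceil\le2L$, $I_0=[n_0]$ and $s_0=L$. For each $j\ge1$ with $2^{j-1}n_0<T$, let
\[
I_j=(2^{j-1}n_0,\ 2^jn_0]\cap[T],\qquad s_j=2^{j-1}L\in[L,T].
\]
Each $I_j$ has at most $2s_j$ rounds and ends by round $4s_j$. It also has radius $2\delta_{s_j}$. For $j=0$ this follows from Remark~\ref{rem:scale}. For $j\ge1$ it follows from \eqref{eq:local}, which places $\theta^*$ within $2\sqrt{L/n}$ of the average of $z_1,\dots,z_n$, where $n=2^{j-1}n_0\ge s_j$. Lemma~\ref{lem:block} now yields
\begin{equation}\label{eq:block}
R_{I_j}\lesssim\min\{\lambda_{I_j}+U(s_j),\,W(s_j)\}\le\min\{U(s_j),W(s_j)\}+\min\{\lambda_{I_j},W(s_j)\}.
\end{equation}

\textbf{2. The first terms sum to $\cO(\Psi)$.} We have $U(2s)\ge2^{1/4}U(s)$ and $W(2s)\le2^{-1/4}W(s)$. So the first terms in \eqref{eq:block} grow geometrically while $U\le W$ and decay geometrically afterwards, apart from the repetition $s_0=s_1$. Their sum is within a constant of the largest, which is $\cO(\Psi)$ by Lemma~\ref{lem:scale}.

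\textbf{3. The second terms sum to $\cO(\Phi)$.} The conditional mean minimizes mean squared error, so $v_t\le\E\|z_{t-1}-\theta^*\|^2$ for $t\ge2$. Also $v_1\le4$. For $N\le T$, summation by parts and \eqref{eq:local} give
\[
\sum_{t\le N}(t+L)\lambda_t^2\le Lv_1+\sum_{t\le N}v_t\le12L.
\]
Since $\sum_{t\le N}(t+L)^{-1}\le\log(1+N/L)$, Cauchy--Schwarz gives
\[
\sum_{t\le N}\lambda_t\le\sqrt{12L\log(1+N/L)}.
\]
The blocks with $s_j\le Ld^2$ end by round $\min\{T,4Ld^2\}$, so they contribute $\cO(\Phi)$. On the remaining blocks $d\delta_{s_j}<1\le L$, and so $W(s_j)=\sqrt{Ld\delta_{s_j}}<\sqrt L$. These terms decay geometrically and sum to $\cO(\sqrt L)=\cO(\Phi)$.
\end{proof}

\section{Proof of Lower Bounds (Section~\ref{sec:bounds})}\label{app:lower}
Let $S_h$ denote a sum of $h$ independent uniform signs. Khintchine's inequality gives $\E|S_h|\ge\sqrt{h/2}$.

A \emph{fair instance} on a domain containing $0$ consists of random losses $F_1,\dots,F_n$, adapted to a filtration, and a random point $x^*$. We require that the expectation of $F_t(x)$ given the past does not depend on $x$. The \emph{gain} of the instance is
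\[
\Gamma=\E\sum_{t=1}^n\big(F_t(0)-F_t(x^*)\big).
\]
Every learner has the same expected loss as the point $0$, and therefore has expected regret at least $\Gamma$.

\subsection{The cap instance and Theorem~\ref{thm:ac}}
Let $k_d=\max\{1,\lfloor d/180\rfloor\}\asymp d$ and $\psi(u)=(\max\{u-3/4,0\})^2$. On $[-1,1]$ we have $0\le\psi\le1/16$ and $0\le\psi'\le1/2$, and $\psi'$ is $2$-Lipschitz.

\begin{lemma}[\textbf{Cap instance}]\label{lem:cap}
Let $r>0$, $1\le M\le n/2$ and $q=M/n$. There is an $n$-round fair instance on the ball of radius $r$ in $\R^d$ such that:
\begin{enumerate}
\item[(a)] $\Gamma\gtrsim r\min\{M,\sqrt{dM}\}$;
\item[(b)] $F_t$ is nonnegative and vanishes at a point $z_t$ determined by the first $t$ rounds;
\item[(c)] $\|\nabla F_t\|\le1/2$, $\nabla F_t$ is $(2/r)$-Lipschitz, and $F_t(x)+\frac qr\|x\|^2$ is convex, so that $F_t$ is $4qr$-almost convex;
\item[(d)] $\sum_tF_t(x^*)\le rM/32$ always, and this sum is zero if $M\le k_d$.
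\end{enumerate}
\end{lemma}
\begin{proof}
Let $k=\min\{k_d,\lfloor M\rfloor\}$ and $h=\lfloor M/k\rfloor$. Choose unit vectors $w_\sigma$, for $\sigma\in\{0,1\}^k$, with pairwise inner products at most $1/8$. For $k=1$, take two opposite vectors. For $k\ge2$, independent uniform vectors in $\{\pm d^{-1/2}\}^d$ fail with probability at most $4^ke^{-d/128}<1$, by Hoeffding's inequality. For $\sigma\ne\sigma'$ we have $\|w_\sigma+w_{\sigma'}\|\le3/2$. Hence the caps $\{x:\|x\|\le r,\ \ip{w_\sigma}{x}>3r/4\}$ are disjoint.

Independently, each round is a \emph{hit} with probability $2q$, and each hit has a uniform \emph{side} in $\{0,1\}$. There are $k$ consecutive phases, each ending at its $h$-th hit. In a round $t$ of phase $j$, let $\xi_{t,\sigma}=1$ if the round is a hit with side $\sigma_j$, and let $\xi_{t,\sigma}=0$ otherwise. Set
\[
F_t(x)=\frac{qr}{16}+r\sum_\sigma(\xi_{t,\sigma}-q)\,\psi\big(\ip{w_\sigma}{x}/r\big).
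\]
After phase $k$, set $F_t=0$. The process stops after $n$ rounds in any case. During the phases, each $\xi_{t,\sigma}$ has mean $q$ given the past, so the instance is fair.

At each $x$ at most one summand is nonzero, and its coefficient lies in $[-q,1]$. This gives $F_t\ge0$ and the bounds on $\nabla F_t$. Along any segment, $F_t$ is continuously differentiable and piecewise quadratic, with second derivative at least $-2q/r$. Thus $F_t(x)+\frac qr\|x\|^2$ is convex, and $F_t$ falls at most $\frac qr(2r)^2$ below a tangent plane. This proves (c). During the phases $F_t(rw_\sigma)=r\xi_{t,\sigma}/16$, and some $\xi_{t,\sigma}$ is zero. This proves (b).

Let $h_j^0$ and $h_j^1$ count the hits on each side in phase $j$. Let $\sigma^*_j$ be a side with the smaller count, and put $x^*=rw_{\sigma^*}$. Then
\[
\sum_tF_t(x^*)=\frac r{16}\sum_j\min\{h_j^0,h_j^1\}\le\frac r{16}\,k\lfloor h/2\rfloor.
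\]
This proves (d), since $kh\le M$, and $h=1$ when $M\le k_d$.

A round within the phases has $F_t(0)=qr/16$ and is a hit with probability $2q$. Hence $\E\sum_tF_t(0)=\frac r{32}\sum_j\E(h_j^0+h_j^1)$, and
\[
\Gamma=\frac r{32}\sum_{j=1}^k\E|h_j^0-h_j^1|.
\]
Without stopping, the expected time of the $kh$-th hit is $kh/(2q)\le n/2$. So all phases finish with probability at least $1/2$, and this event is independent of the sides. Therefore $\Gamma\ge\frac{rk}{64}\E|S_h|\gtrsim r\sqrt{kM}$, which proves (a).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ac}]
Take $D=1$. The losses $1+\omega_t\ip{e_1}{\theta}$, with independent uniform signs $\omega_t$, force expected regret $\E|S_T|\gtrsim\sqrt T$. This suffices if $\eps T<4$. Otherwise, apply Lemma~\ref{lem:cap} with $r=1$, $n=T$ and $M=\eps T/4$, and take the larger of the two bounds.
\end{proof}

\subsection{Adding quadratic growth and Theorem~\ref{thm:qg}}
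Adding $\frac12\|x-z_t\|^2$ to each loss would give QG, but it would also add curvature that the learner can exploit. The next lemma avoids this.

\begin{lemma}[\textbf{Lifting}]\label{lem:lift}
Consider a fair instance of $n\le T$ rounds on a compact convex set $B_0\subset\R^{d-1}$ of diameter at most $1/8$. Suppose that each $F_t\ge0$ satisfies Assumption~\ref{a:ac} with $G=1/2$, and vanishes at a point $z_t\in B_0$ determined by the first $t$ rounds. Suppose also that there are constants $\rho_t\le1/8$ such that, always,
\[
\|x^*-z_t\|\le\rho_t\qquad\text{and}\qquad\sum_t\big(F_t(x^*)+\rho_t^2\big)\le L.
\]
Then $\Vqg\ge\Gamma$.
\end{lemma}
\begin{proof}
Let $B=B_0\times[-1/8,1/8]$ and $\theta^*=(x^*,0)$. With fresh independent uniform signs $\zeta_t$, define
\[
\ell_t(x,y)=F_t(x)+\max\big\{\|x-z_t\|^2,\ (y-\zeta_t\rho_t)^2\big\}\qquad(t\le n).
\]
For $t>n$, let $\ell_t(\theta)=\frac12\|\theta-\theta^*\|^2$.

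The maximum is convex and has subgradients of norm at most $1/2$ on $B$. It is at least half the squared distance to $(z_t,\zeta_t\rho_t)$, where $\ell_t$ vanishes. So both assumptions hold with $G=\mu=1$ for $t\le n$. They also hold for $t>n$, since $B$ has diameter less than $1$.

For $t\le n$ we have $\ell_t(\theta^*)=F_t(x^*)+\rho_t^2$, and so $L^*\le L$. Whatever the learner plays in such a round, the expectation of the maximum over $\zeta_t$ is at least $y^2+\rho_t^2\ge\rho_t^2$. By fairness, its expected loss is at least $\E F_t(0)+\rho_t^2$. The terms $\rho_t^2$ cancel in the regret against $\theta^*$, and later rounds contribute nonnegatively.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:qg}]
\textbf{1. Dimension one.} Here $\Phi+\Psi\lesssim\sqrt L$. On $B=[-1,1]$, use $\ell_t(\theta)=|\theta-\omega_t|=1-\omega_t\theta$ for $t\le\lfloor L\rfloor$, with independent uniform signs $\omega_t$. Let $\theta^*$ be a majority sign, and use $|\theta-\theta^*|$ afterwards. These losses are convex and satisfy QG, because $|u|\ge u^2/2$ for $|u|\le2$. Also $L^*\le L$. The expected regret is at least $\E|S_{\lfloor L\rfloor}|\gtrsim\sqrt L$. From now on let $d\ge2$.

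\textbf{2. The bound $\Vqg\gtrsim\Phi$.} Let $J\ge1$ be the largest integer with $(4^J-1)/3\le\min\{d-1,T/L\}$. Then $J\gtrsim\log(1+\min\{d,T/L\})$. Put
\[
h=\max\{1,\lfloor L/J\rfloor\},\qquad\alpha=\tfrac1{24}\min\{1,\sqrt{L/J}\}.
\]
Then $h\le L$ and $L/1152\le Jh\alpha^2\le L/576$.

For each $j=0,\dots,J-1$, take $4^j$ coordinates with range $[-\alpha4^{-j},\alpha4^{-j}]$, and call them level $j$. Let $B_0$ be the resulting box, with any unused coordinates fixed at zero. Its diameter is at most $2\alpha\sqrt{4/3}\le1/8$.

Visit the coordinates in order of increasing level, for $h$ rounds each. This takes $h(4^J-1)/3\le T$ rounds. While visiting coordinate $i$ of level $j$, use
\[
F_t(x)=\tfrac12\big(\alpha4^{-j}-\omega_tx_i\big)
\]
with independent uniform signs $\omega_t$. Let $x_i^*$ be $\alpha4^{-j}$ times a majority sign of this visit. The instance is fair. Each level contributes $\frac\alpha2\E|S_h|$ to the gain, so
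\[
\Gamma\gtrsim J\alpha\sqrt h\gtrsim\sqrt{LJ}\gtrsim\Phi.
\]

Let $z_t$ agree with $x^*$ on the coordinates visited earlier, equal $\omega_t\alpha4^{-j}$ on the current coordinate, and vanish on later ones. Then $z_t$ is determined by the first $t$ rounds, and $F_t(z_t)=0$. Moreover,
\[
\|x^*-z_t\|^2\le(4^j+3)\alpha^24^{-2j}+\sum_{j'>j}\alpha^24^{-j'}\le5\alpha^24^{-j}.
\]
We may therefore take $\rho_t=3\alpha2^{-j}\le1/8$, which gives $\sum_t\rho_t^2=9Jh\alpha^2\le L/64$. Finally, $\sum_tF_t(x^*)\le J\alpha\lfloor h/2\rfloor\le L/48$, because either $h=1$ or $Jh\le L$. Lemma~\ref{lem:lift} applies.

\textbf{3. The bound $\Vqg\gtrsim\Psi$.} By Lemma~\ref{lem:scale}, it suffices to show that $\Vqg\gtrsim N:=\min\{U(s),W(s)\}$ for each $s\in[L,T]$. Put $\delta=\delta_s\le1$, $n=\lfloor s\rfloor$, $r=\delta/16$, and
\[
M=\min\Big\{\frac n2,\ \frac{\eps n}{4r},\ \max\{k_{d-1},L/r\}\Big\},\qquad Y=rM\asymp\min\{\delta s,\ \eps s,\ d\delta+L\}.
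\]
The first two entries of the last minimum are at least $U(s)$, and the third is at least $W(s)$. So $Y\gtrsim N$. If $M<1$, then $N\lesssim Y\le1\lesssim\Phi$, and Step 2 suffices.

Otherwise, use Lemma~\ref{lem:cap} in dimension $d-1$, and let $\rho_t=2r\le1/8$. The losses are $\eps$-almost convex, because $4rM/n\le\eps$. Either $M\le k_{d-1}$ or $rM\le L$, so $\sum_tF_t(x^*)\le L/32$. Also $\sum_t\rho_t^2\le s\delta^2/64=L/64$. Lemma~\ref{lem:lift} gives
\[
\Vqg\gtrsim r\min\{M,\sqrt{dM}\}\gtrsim\min\{Y,\sqrt{d\delta Y}\}.
\]
It remains to bound
\[
\sqrt{d\delta Y}\asymp\min\Big\{\sqrt{dL},\ \sqrt{\eps d}\,(Ls)^{1/4},\ \sqrt{d\delta(d\delta+L)}\Big\}.
\]
The second entry is at least $U(s)$ and the third is at least $W(s)$. The first is at least $U(s)$ if $s\le d$, and at least $W(s)$ if $s\ge d$. Hence $\sqrt{d\delta Y}\gtrsim N$.
\end{proof}

\section{Proof of Claims for Gradient Methods (Theorem~\ref{thm:grad})}\label{app:grad}
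(a) Let $\theta^*$ minimize $\sum_t\ell_t$, and put $\Delta_t=\|\theta_t-\theta^*\|^2\le16$. Almost convexity and the non-expansiveness of the projection give
\begin{equation}\label{eq:ogd}
\ell_t(\theta_t)-\ell_t(\theta^*)\le\frac{\Delta_t-\Delta_{t+1}}{2\eta_t}+\frac{\eta_tG^2}2+\eps.
\end{equation}
Summing with $G=1$ yields
\[
\Reg(T)\le\frac\alpha2\Big(L\Delta_1+\sum_t\Delta_t\Big)+\frac\gamma{2\alpha}+\eps T.
\]
By QG, $\Delta_t\le2\|\theta_t-z_t\|^2+2\|\theta^*-z_t\|^2\le4\ell_t(\theta_t)+4\ell_t(\theta^*)$. Hence $\sum_t\Delta_t\le4\Reg(T)+8L$, and
\[
(1-2\alpha)\Reg(T)\le12\alpha L+\frac\gamma{2\alpha}+\eps T.
\]
Since $\alpha\le1/4$, we obtain $\Reg(T)\le24\alpha L+\gamma/\alpha+2\eps T\le4\gamma+10\sqrt{L\gamma}+2\eps T$.

(b) We may assume $\eps>0$. Let $B$ be the ball of radius $r=\sqrt\eps/16$, and draw $w$ uniformly from $\{\pm d^{-1/2}\}^d$. In every round use
\[
\ell(\theta)=\frac\eps8\Big(\frac1{16}-\psi(u)\Big),\qquad u=\ip{w}{\theta}/r\in[-1,1].
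\]
The gradient has norm at most $\sqrt\eps\le1$. The second derivative along lines is at least $-\eps/(4r^2)$, so $\ell$ is $(\eps/2)$-almost convex.

We have $\frac1{16}-\psi(u)\ge(1-u)/32$. Indeed, the left side equals $\frac1{16}$ for $u\le3/4$, and $(1-u)(u-\frac12)$ otherwise. Thus $\ell(\theta)\ge r^2(1-u)\ge\frac12\|\theta-rw\|^2$ and $\ell(rw)=0$. So QG holds and $L^*=0$.

Fix the learner's random seed, and run it on the constant loss $\eps/128$. It queries or plays at most $Q+T$ points, none of which depends on $w$. By Hoeffding's inequality, each has $u>3/4$ with probability at most $e^{-9d/32}\le e^{-d/4}$. So with probability at least $1/2$ none of them does. In that case the run on $\ell$ is identical and has regret $\eps T/128$. Averaging over the seed and $w$ completes the proof.\qed

\section{Proof of Claims for Perturbed Networks (Theorem~\ref{thm:pert})}\label{app:pert}
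Let $n=T/2$ and $D=\sqrt{2L/(\mu n)}$, and draw the labels uniformly. In rounds $n+1,\dots,T$, run projected OGD on $\ell_t=\ell_t^{y_t}$ with step size $D/(G\sqrt n)$, starting from the average of $z_1,\dots,z_n$.

Suppose the labels are fitted by $\theta^*$. QG gives $\sum_{t\le n}\|z_t-\theta^*\|^2\le2L/\mu$, so the starting point is within $D$ of $\theta^*$. Summing \eqref{eq:ogd} then gives
\[
\sum_{t>n}\ell_t(\theta_t)\le L+\eps n+GD\sqrt n\le\frac n{64}+G\sqrt{2L/\mu}.
\]
This happens with probability at least $1/2$.

Call round $t>n$ a mistake if $y_t=\mathbf 1\{g_t(\theta_t)\le1/2\}$. A mistake costs at least $1/8$. Since $\theta_t$ depends only on earlier labels, the number of mistakes is binomial with parameters $n$ and $1/2$. It is at least $n/4$ with probability at least $1-e^{-n/8}>1/2$.

Some label sequence therefore satisfies both events. For that sequence $n/32\le n/64+G\sqrt{2L/\mu}$, which rearranges to $\mu\le2^{15}G^2L/T^2$.

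For the converse, let $B=[0,1]^T$, $g_t(\theta)=\ip{e_t}{\theta}$ and $\mu=2L/T^2$. With $\zeta$ uniform on $\{\pm1\}^T$, take the expected perturbed loss
\[
\ell_t^y(\theta)=\tfrac12\E_\zeta\big(y-g_t(\theta)-\sqrt\mu\,\ip{\zeta}{\theta}\big)^2=\tfrac12(y-g_t(\theta))^2+\tfrac\mu2\|\theta\|^2.
\]
It is $\mu$-strongly convex, so it satisfies Assumption~\ref{a:qg}. Its gradient has norm at most $1+\mu\sqrt T\le2$. The point $\theta=(y_1,\dots,y_T)$ has total loss at most $\mu T^2/2=L$.\qed

\end{document}
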